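# Forecasting Learning Curves for Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out cross-validation estimates the risk of a kernel machine at the sample size already available. In this paper, we show that $n$ samples also determine the risk that the machine will have at much larger sample sizes. The result covers support vector classification and regression, logistic regression, and robust and quantile regression. It holds uniformly over bounded kernels and over distributions, provided that the outputs of the target machine have a bounded second moment. In particular, a learning curve can be forecast to every fixed multiple of the sample size, and the risk attained with regularization parameter $\lambda$ can be estimated from $o(1/\lambda)$ samples, although attaining it may require $\Omega(1/\lambda)$. The main tool is an analytic continuation argument that replaces many independent samples by a few heavily overlapping ones.

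## 1 Introduction

The generalization ability of a kernel method depends on how much data it is given. One would like to know this dependence before collecting the data. For example, having trained a support vector machine on $n$ examples, one may ask what its risk would be with $100n$.

Zhang (2003) studied kernel methods through their leave-one-out errors. For a Lipschitz loss and regularization parameter $\lambda$, his analysis shows that the expected risk exceeds the best regularized risk by $O(1/\lambda n)$. Little is therefore left to be gained at this $\lambda$ once $\lambda n$ is large. When $\lambda n$ is small, the sample may be too small for any method to find a useful predictor, and cross-validation can only evaluate the poor predictors that are available.

In this paper, we show that the risk of the future machine can nevertheless be estimated consistently. No model for the inputs or labels is needed, nor any condition on the spectrum of the kernel. The earlier guarantees of this kind that we know concern species counting, least squares, or Gaussian inputs with a parametric label model.

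The rest of the paper proceeds as follows. Section 2 states the main theorem and compares it with earlier work. Section 3 estimates products of expectations from overlapping samples. Section 4 uses this to forecast a general class of nonlinear computations on a kernel matrix. Section 5 applies the result to kernel machines, and Section 6 concludes.

## 2 Learning curves and related works

Let $(x,y)$ have distribution $P$. Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $H$, and write $\phi(x)=K(x,\cdot)$. We consider classification losses $L(p,y)=\ell(yp)$ with $y=\pm1$, and regression losses $L(p,y)=\ell(p-y)$ with $|y|\le1$.

**Definition 2.1** *The loss is* regular *if $\ell$ is non-negative, convex and 1-Lipschitz, $L(0,y)\le1$, and every maximal nontrivial interval on which $\ell$ is affine with nonzero slope is unbounded.*

The hinge, logistic, absolute, Huber, modified Huber, pinball and $\epsilon$-insensitive losses are all regular.

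Let $Q(p)=E_{x,y}L(p(x),y)$ be the risk. Let $Q_m$ be the empirical risk on $m$ independent samples, with $Q_\infty=Q$. The kernel machine is

$$\hat p_{m,\lambda}=\arg\min_{p\in H}J_m(p),\qquad J_m(p)=Q_m(p)+\frac\lambda2\|p\|^2. \tag{1}$$

A *forecast* is a possibly randomized function of the Gram matrix and labels of $n$ samples, independent of those used in (1).

**Theorem 2.1** *Fix a regular loss and $\delta,B,\epsilon>0$. There is $n_0$ such that for all $n\ge n_0$, $n\le m\le\infty$ and $\lambda\ge\delta/n$, there is a forecast $\hat Q$ with*

$$E\,\big|\hat Q-Q(\hat p_{m,\lambda})\big|\le\epsilon$$

*for every kernel and every distribution that satisfy*

$$E\,E_x\,\hat p_{m,\lambda}(x)^2\le B. \tag{2}$$

By Jensen's inequality, $\hat Q$ also estimates the expected risk $E\,Q(\hat p_{m,\lambda})$ to within $\epsilon$. The point of the theorem is that $\delta$ can be arbitrarily small. Letting $\delta$ and $\epsilon$ decrease slowly gives the following.

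**Corollary 2.1** *Fix a regular loss and $B$. The following hold uniformly under (2).*

- *Fix a soft-margin constant $C$ and set $\lambda=1/(Cm)$. There is a sequence $t_n\to\infty$ such that the risk can be forecast with vanishing error at every $m\in[n,t_nn]$.*
- *As $\lambda\to0$, the risk of $\hat p_{\infty,\lambda}$ can be estimated with vanishing error from $o(1/\lambda)$ samples.*

Condition (2) does not make learning easy. Consider the hinge loss with $K(x,x')=1\{x=x'\}$, deterministic labels and $\lambda=1/m$. Then $\hat p_{m,\lambda}$ equals the label at observed points and vanishes elsewhere. Thus $B=1$, and the risk is the missing mass of the sample. If $x$ is uniform on $m$ points, this risk is about $1/e$, and that of $\hat p_{\infty,\lambda}$ is zero. Yet for any learner given $\delta m$ samples, some labeling forces expected risk at least $1-\delta$.

This example connects our problem to the estimation of unseen species. Good and Toulmin (1956) extrapolated the number of species to twice the sample size, and Orlitsky et al. (2016) showed that the limit is of order $n\log n$. Their functionals are sums over separate symbols. A general kernel couples all the observations, so no such decomposition is available.

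The closest learning result is that of Kong and Valiant (2018). They estimate the error of the best linear least squares predictor from a number of samples sublinear in the dimension. They also treat classification when the inputs are Gaussian and the labels follow a logistic model. They pose the extension to general losses as an open direction, noting that their method relies on the geometry of the squared loss. Theorem 2.1 gives such an extension for regularized machines without those model assumptions. Their results, and those for species, have explicit rates, which ours does not.

Other work predicts least squares learning curves from the spectrum of the kernel (Bordelon et al., 2020), or fits parametric curves to observed errors (see Viering and Loog, 2021). A recent preprint (arXiv:2612.50236) studies the stability of analytic continuation for the population ridge regression curve. For a loss such as the hinge, the risk need not be analytic in $\lambda$. We continue in a different variable, the overlap between samples.

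## 3 Products of expectations from overlapping samples

Suppose that a parameter has an unbiased but very noisy estimator, and that we want a nonlinear function of it. We may approximate the function by a polynomial of degree $k$ and multiply $k$ independent estimates. However, splitting the sample into $k$ parts increases the noise, which may in turn call for a larger degree. This section avoids the circle by showing that, with Poisson sampling, twice the original sample suffices for every $k$.

We start with a classical interpolation estimate.

**Lemma 3.1** *Let $\Theta\subset(0,1)$ be a compact interval of positive length, and let $a\in[0,1)\setminus\Theta$. There are $C,c>0$ such that for every $N$ there are $\theta_1,\dots,\theta_N\in\Theta$ and real $c_j$ with $\sum_j|c_j|\le C^N$ and*

$$\Big|f(a)-\sum_jc_jf(\theta_j)\Big|\le Ce^{-cN}\sup_{|z|\le1}|f(z)|$$

*for all $f$ analytic in the unit disc and continuous on its closure.*

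*Proof.* Take nodes with spacing $|\Theta|/N$, and put $b(z)=\prod_j(z-\theta_j)/(1-\theta_jz)$. By the residue theorem,

$$\frac1{2\pi i}\oint_{|z|=1}\frac{b(a)f(z)}{b(z)(z-a)}\,dz=f(a)-\sum_jc_jf(\theta_j),\qquad c_j=\frac{b(a)}{b'(\theta_j)(a-\theta_j)}.$$

We have $|b|=1$ on the circle and $|b(a)|\le e^{-cN}$, which bounds the integral. The coefficient bound follows from $|b'(\theta_j)|\ge(|\Theta|/N)^{N-1}(j-1)!(N-j)!$. □

Let $X_1$ be a Poisson process with finite intensity $\nu$. Obtain $X_{k+1}$ from $X_k$ by keeping each point with probability $\theta$ and adding an independent Poisson process with intensity $(1-\theta)\nu$. We call $X_1,\dots,X_q$ a *$\theta$-chain*. If $\theta\ge1-1/q$, all the points that it uses form a Poisson process with intensity at most $2\nu$.

By Mehler's formula (see Last et al., 2016), the transition operator of the chain on $L_2$ is

$$U_\theta=\sum_{l\ge0}\theta^l\Pi_l. \tag{3}$$

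Here the $\Pi_l$ are mutually orthogonal projections, and $\Pi_0$ is the expectation.

**Lemma 3.2** *Consider $d$ groups of $q\ge2$ Poisson processes, all independent, with a common finite intensity within each group. Let $\Phi$ be a product of factors bounded by 1, each depending on at most one process from each group. For $\boldsymbol\theta\in[0,1)^d$, let $E_{\boldsymbol\theta}$ denote expectation when the groups are instead independent chains with parameters $\boldsymbol\theta$.*

*For every $\epsilon>0$ there are finitely many real $c_j$ and $\boldsymbol\theta_j\in[1-1/q,1)^d$, depending only on $d,q,\epsilon$, such that*

$$\Big|E\Phi-\sum_jc_jE_{\boldsymbol\theta_j}\Phi\Big|\le\epsilon.$$

*Proof.* If $d=1$, then $\Phi=\prod_kh_k(X_k)$ with $|h_k|\le1$. Regarding each $h_k$ as a multiplication operator, we have

$$E_\theta\Phi=\langle1,\;h_1U_\theta h_2U_\theta\cdots U_\theta h_q1\rangle.$$

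By (3), $U_z$ is a contraction for complex $|z|\le1$. The right side is thus analytic in the disc, continuous on its closure, and bounded by 1. Its value at zero is $E\Phi$. Apply Lemma 3.1 with $a=0$ and $\Theta=[1-1/q,1-1/(2q)]$.

For general $d$, apply this to the first group with the others held fixed. Each resulting integrand still has the product form in the second group. We may therefore continue through the groups, at each stage dividing the error tolerance by the sum of the absolute values of the coefficients obtained so far. □

## 4 Kernel networks and sample reduction

### 4.1 Network representation

We embed all sample sizes in one Poisson process. Its points $(x_i,y_i,\tau_i)$ have intensity $nP\otimes d\tau$, with marks $\tau\in[-1/4,\infty)$. The points with negative marks form the *pilot*.

A *window* is a finite union of bounded intervals in $[0,\infty)$, and its *volume* $|A|$ is its length. We write $i\in A$ if $\tau_i\in A$. We use $E_A$ for conditional expectation given the pilot and the points with marks in $A$. For random values $u_i$ attached to the points, put

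$$\|u\|_{r,A}=\Big(E\,\frac1n\sum_{i\in A}|u_i|^r\Big)^{1/r}.$$

All constants and limits in this section are uniform in $n$, $K$ and $P$. Condition (2) is not used.

With $\phi_i=\phi(x_i)$, the pilot defines an operator and a Hilbert norm:

$$R=\Big(I+\sum_{\rm pilot}\phi_i\otimes\phi_i\Big)^{-1},\qquad \|p\|_0^2=\frac{\langle p,R^{-1}p\rangle}n=\frac1n\Big(\|p\|^2+\sum_{\rm pilot}p(x_i)^2\Big).$$

This norm controls predictions outside the pilot. The proof is left to Appendix A.

**Lemma 4.1** *For a window $A$, let*

$$\Lambda_r(A)=\sup_{\|p\|_0\le1}\Big(\frac1n\sum_{i\in A}|p(x_i)|^r\Big)^{1/r}.$$

*If $1\le r<2$, each moment of $\Lambda_r(A)$ is bounded in terms of $r$, $|A|$ and its order.*

For a window $I$ and an integer $s\ge1$, define $(G_{s,I}h)_i=\sum_{j\in I}\langle\phi_i,R^s\phi_j\rangle h_j$. Since $0\preceq R\preceq 1$,

$$\Big\|R^s\sum_{j\in I}h_j\phi_j\Big\|_0\le\Big\|R\sum_{j\in I}h_j\phi_j\Big\|_0=\sup_{\|p\|_0\le1}\frac1n\sum_{j\in I}h_jp(x_j). \tag{4}$$

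The last term is at most $\Lambda_{3/2}(I)(n^{-1}\sum_I|h_j|^3)^{1/3}$. Lemma 4.1 and Hölder's inequality therefore give, for arbitrary random $h$,

$$\|G_{s,I}h\|_{r,A}\le C\|h\|_{3,I}\qquad(1\le r<2). \tag{5}$$

**Definition 4.1** *A* network *is a finite sequence of nodes, each assigning a number to every non-pilot point. A node has one of two forms.*

- *A* gate *is $g_i=\psi(y_i,\tau_i,u_i^1,\dots,u_i^k)$, where $k\ge0$ and the $u^l$ are earlier nodes. The function $\psi$ is measurable, has finitely many fixed steps in $\tau$, and is bounded together with its first two derivatives in the $u^l$.*
- *A* sum *is $G_{s,I}g$, where $g$ is an earlier gate.*

*The description of a network does not depend on $n$, $K$ or $P$. The* support *of a node is the union of the windows $I$ used to compute it. Its* cost *relative to $A$ is the volume of its support outside $A$.*

Nodes can be computed from the Gram matrix, labels and marks. They see the marks only through a finite partition, whose parts we call *cells*. The part of the support outside $A$ can be relocated outside $A$, by an injective piecewise translation, without changing $E_Au$ on $A$.

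**Lemma 4.2** *For every node $u$, window $A$ and $1\le r<2$, we have $\|u\|_{r,A}\le C$. Moreover, for windows $V$ disjoint from $A$,*

$$\|u-E_{V^c}u\|_{1,A}\to0\quad\text{as }|V|\to0.$$

*For gates this also holds in $\|\cdot\|_{2,A}$.*

*Proof.* The first claim follows from (5). Let $u'$ be obtained by omitting the points of $V$ from all sums. We show by induction that $\|u-u'\|_{1,A}\to0$ for every window $A$.

For a gate this follows from the Lipschitz property, and boundedness extends it to the 2-norm and the 3-norm. For a sum, $u-u'=G_{s,I}(g-g'1_{V^c})$ and

$$\|g-g'1_{V^c}\|_{3,I}\le\|g-g'\|_{3,I}+C|V|^{1/3},$$

so (5) applies. Finally, if $A$ and $V$ are disjoint, then $E_{V^c}u'=u'$ on $A$, and hence $\|u-E_{V^c}u\|\le2\|u-u'\|$. □

### 4.2 The reduction theorem

We first express Lemma 3.2 in terms of networks. Consider disjoint windows outside $A$, called *batches*, arranged in $d\ge0$ groups. Batches in the same group have equal volume. A union of batches is *transversal* if it contains at most one from each group. Let $v_1$ be the total volume of one batch from each group.

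**Lemma 4.3** *Let $f^l=E_{A\cup S_l}g^l$ for $l=1,\dots,k$, where $S_l$ is transversal and $g^l$ is a gate of cost at most $v_0$ relative to $A$. Let $\Psi(y,\tau,f)$ be bounded, uniformly Lipschitz in $f$, and have finitely many fixed steps in $\tau$. For every $\epsilon>0$ there is a gate $g$ of cost at most $2(v_0+v_1)$ such that*

$$\big|E_A\Psi(y_i,\tau_i,f_i^1,\dots,f_i^k)-E_Ag_i\big|\le\epsilon\qquad\text{for all }i\in A.$$

*Proof.* The $f^l$ are bounded. Bernstein polynomials thus approximate $\Psi$ uniformly by a polynomial in the $f^l$, whose coefficients are bounded functions of $(y,\tau)$.

Consider one monomial. Give each occurrence of $g^l$ its own fresh copy of the part of its support outside $A\cup S_l$. Then $E_A$ of the monomial equals $E_A$ of the product of these gates. The fresh copies form one more group of batches, each of volume $v_0$. Every factor uses at most one batch from each group. After padding the groups to equal size and rescaling the factors, Lemma 3.2 applies conditionally on the pilot and the points in $A$.

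Each resulting chain expectation is $E_A$ of a gate. To see this, identify the batches in a group by piecewise translations, and take a common refinement of their cells. On a cell of volume $v$, classify the points of the chain by the run of consecutive indices during which they are present. These classes are independent Poisson processes. They can be represented by disjoint fresh windows of total volume at most $2v$, so that each member of the chain is a union of windows. Evaluate each factor on the corresponding windows.

Products and linear combinations of gates are gates, because their inputs are bounded. By linearity of expectation, all terms may reuse the same fresh region, of volume $2(v_0+v_1)$. □

The next theorem is the basis of our analysis. It says that the conditional mean of any node can be approximated at arbitrarily small cost.

**Theorem 4.1** *For every node $u$, window $A$ and $\epsilon,v>0$, there is a gate $g$ of some network, with cost at most $v$ relative to $A$, such that*

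$$\|E_A(u-g)\|_{1,A}\le\epsilon.$$

*Proof.* We use induction over the nodes, for all $A,\epsilon,v$ simultaneously. It suffices to obtain cost $6v$.

**Sums.** Let $u=G_{s,I}h$, where $|h|\le b$. Refine the cells by $A$ and $I$. Let $A'$ contain the same small fraction $\zeta$ of each cell in $I\setminus A$, with $|A'|\le v$. Put $\beta=1$ on $I\cap A$, $\beta=1/\zeta$ on $A'$, and $\beta=0$ elsewhere. Since marks are uniform within cells,

$$E_Au=E_AG_{s,I}(\beta h)=E_AG_{s,I}(\beta E_{A\cup A'}h)\quad\text{on }A. \tag{6}$$

By induction, $E_{A\cup A'}h$ is approximated in $\|\cdot\|_{1,A\cup A'}$ by $E_{A\cup A'}h'$, where $h'$ has cost at most $v$ relative to $A\cup A'$. Clipping this approximation to $[-b,b]$ makes its error small in the 3-norm as well. By Lemma 4.3 with no groups, the clipped function is uniformly close to $E_{A\cup A'}h''$ for a gate $h''$ of cost at most $2v$.

By (5) and (6), the sum $u'=G_{s,I}(\beta h'')$ makes $\|E_A(u-u')\|_{1,A}$ as small as we wish. Its cost relative to $A$ is at most $3v$. Since $\|u'\|_{3/2,A}$ is bounded, a smooth truncation of $u'$ at a high level is the required gate.

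**Gates.** Let $u=\psi(y,\tau,u^1,\dots,u^k)$, and let $W$ be its support outside $A$. If $|W|=0$, take $g=u$. Otherwise we proceed in two steps.

*Step 1: replacing the inputs by bounded functions of small windows.* Split $W$ into $q$ batches of equal volume. Let $T_\theta$ be the average of $E_{A\cup S}$, where $S$ contains each batch independently with probability $\theta$. This operator is a contraction in $\|\cdot\|_{1,A}$. In the orthogonal Hoeffding decomposition over the batches (Efron and Stein, 1981), it multiplies components of degree $j$ by $\theta^j$.

Fix $\eta>0$. By Lemma 4.2 and Markov's inequality for $|W\setminus S|$, there is $a\in(0,1)$ with $\|u^l-T_au^l\|_{1,A}\le\eta$ for all $l$ and all $q$. Choose $\Theta\subset(0,a)$ such that $\theta|W|\le v/2$ on $\Theta$. Applying Lemma 3.1 to the monomials shows that

$$T_a-\sum_jc_jT_{\theta_j}$$

has norm at most $Ce^{-cN}$ in $\|\cdot\|_{2,A}$. Its norm in $\|\cdot\|_{1,A}$ is at most $1+C^N$. By the Riesz–Thorin theorem, there is $r<2$ for which its norm in $\|\cdot\|_{r,A}$ tends to zero as $N\to\infty$, uniformly in $q$.

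Lemma 4.2 bounds $\|u^l\|_{r,A}$, so we can fix $N$ to make this second error at most $\eta$. Now take $q$ large. The terms with $|S|>v$ then have small total weight, and can be dropped at a further error of $\eta$. Thus each $u^l$ is within $3\eta$ of a finite linear combination of terms $E_{A\cup S}u^l$ with $|S|\le v$.

Apply the induction hypothesis to each such term, with window $A\cup S$, and move the additional support outside $W$. We conclude that $u$ is arbitrarily close in $\|\cdot\|_{1,A}$ to

$$\Psi(y,\tau,f^1,\dots,f^{k'}),\qquad f^l=E_{A\cup W}g^l. \tag{7}$$

Here $\Psi$ is bounded and Lipschitz, and each gate $g^l$ has cost at most $2v$ relative to $A$.

*Step 2: making the windows transversal.* Split $W$ afresh into $d$ groups of $q$ batches. Give each batch an equal share of every cell of the $g^l$ within $W$. Each $f=f^l$ is then symmetric in the batches. Let $w_j$ be the squared norm, in $\|\cdot\|_{2,A}$, of its Hoeffding part of degree $j$.

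A random set of $j$ batches fails to be transversal with probability at most $j^2/d$. By symmetry, the non-transversal components of $f$ have total squared norm at most

$$d^{-1/3}\|f\|_{2,A}^2+\sum_{j\ge d^{1/3}}w_j. \tag{8}$$

Let $V$ be the union of $\lceil d^{2/3}\rceil$ groups. A random set of $j\ge d^{1/3}$ batches misses $V$ with probability at most $1/e$. Hence

$$\sum_{j\ge d^{1/3}}w_j\le2\|f-E_{V^c}f\|_{2,A}^2\le2\|g^l-E_{V^c}g^l\|_{2,A}^2.$$

By Lemma 4.2, (8) tends to zero as $d\to\infty$, uniformly in $q$.

Fix a large $d$, and take $q\ge|W|/v$. Replace each $f^l$ in (7) by the sum of its transversal components, which is a linear combination of terms $E_{A\cup S}g^l$ with $S$ transversal. Lemma 4.3 now applies with $v_0=2v$ and $v_1=|W|/q\le v$. It gives a gate of cost at most $6v$. □

The passage from stability under resampling to low degree in Step 2 is standard in the analysis of Boolean functions (O'Donnell, 2014).

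### 4.3 Variance and forecasts for networks

Theorem 4.1 controls bias, at the price of very large coefficients. These coefficients do not depend on $n$, and averaging over the points overcomes them. The following bound is proved in Appendix B.

**Lemma 4.4** *For every gate $g$ and window $A$, the statistic $Z=n^{-1}\sum_{i\in A}g_i$ satisfies $E\operatorname{Var}(Z\mid\text{pilot})\le Cn^{-1/2}$.*

**Theorem 4.2** *Let $Z$ be as in Lemma 4.4, and let $\epsilon>0$. There is a statistic $\hat Z$ with $E|\hat Z-Z|\le\epsilon$ for all large $n$, which uses only the pilot and an independent sample of Poisson size with mean at most $n/4$.*

*Proof.* Let $A'$ contain the same fraction $\zeta$ of every cell in $A$, with $|A'|\le1/8$. Given the pilot, $Z$ has the same mean as $n^{-1}\sum_{A'}g_i/\zeta$. Apply Theorem 4.1 to $g/\zeta$ and $A'$, with cost $1/8$ and error $\epsilon/2$, to obtain a gate $g'$. Let $\hat Z=n^{-1}\sum_{A'}g'_i$, evaluated on an independent copy of the non-pilot process. The conditional means of $Z$ and $\hat Z$ differ by at most $\epsilon/2$ in expectation, and Lemma 4.4 applies to both. □

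## 5 Forecasting for bounded sub-gradient formulations

We now prove Theorem 2.1. It suffices to show that the smallest worst-case forecasting error tends to zero along every sequence of admissible $(n,m,\lambda)$ with $n\to\infty$. Passing to a subsequence, we may assume

$$\lambda n\to\kappa\in[\delta,\infty],\qquad m/n\to t\in[1,\infty].$$

All estimates below are uniform over kernels and distributions satisfying (2). The training sample in (1) consists of the first $m$ points with non-negative marks, and we write $\hat p=\hat p_{m,\lambda}$.

We use two standard facts. First, if $h(a,x,y)$ is 1-Lipschitz in $a$ and $|h(0,x,y)|\le1$, then symmetrization and contraction (Bartlett and Mendelson, 2002) give

$$E\sup_{\|p\|\le b}\Big|\frac1k\sum_{i=1}^kh(p(x_i),x_i,y_i)-E\,h(p(x),x,y)\Big|\le\frac{4b+1}{\sqrt k}. \tag{9}$$

Second, $\lambda\|\hat p\|^2\le2$. By strong convexity, if $J_m(p)\le J_m(\hat p)+\eta$, then

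$$\lambda\|p-\hat p\|^2\le2\eta,\qquad|Q_m(p)-Q_m(\hat p)|\le2\eta+2\sqrt\eta. \tag{10}$$

If $\kappa=\infty$, then (9) and (10) show that the training error of $\hat p_{n,\lambda}$ differs from $Q(\hat p)$ by $o_P(1)$. We therefore assume $\kappa<\infty$.

### 5.1 A stabilized machine

For $\gamma>0$, let $p_\gamma$ minimize $J^\gamma(p)=J_m(p)+\frac\gamma2\|p\|_0^2$.

**Lemma 5.1** *For $\gamma,\epsilon>0$ there is a network with the following property. A fixed linear combination of its sums has values $\tilde p(x_i)$, where $\tilde p\in H$ depends only on the pilot and the points in the support. For large $n$, we have $\|\tilde p-p_\gamma\|_0\le\epsilon$ with probability at least $1-\epsilon$.*

*Proof.* Let $T$ be a large integer. Let $L_T$ be $L$ smoothed in its first argument by a Gaussian of standard deviation $1/T$. Put $W=[0,t')$, where $t'=t$ if $t<\infty$, and otherwise $t'$ is a large constant chosen after $T$. Define

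$$\tilde J(p)=\frac1{t'n}\sum_{i\in W}L_T(p(x_i),y_i)+\frac\kappa{2n}\|p\|^2+\frac\gamma2\|p\|_0^2.$$

For large $n$, with probability at least $1-\epsilon/2$,

$$|\tilde J(p)-J^\gamma(p)|\le\frac3T(1+\|p\|_0^2)\quad\text{for all }p. \tag{11}$$

Indeed, if $t<\infty$, the two samples differ in $o_P(n)$ points, and we use Hölder's inequality with $\Lambda_{3/2}([0,t+1))$. If $t=\infty$, we apply (9) to both samples on the balls of radius $2^j\sqrt n$. Summing over $j$ gives $E\sup_p|Q_k(p)-Q(p)|/(1+\|p\|^2/n)\le C\sqrt{n/k}$, which suffices.

The gradient of $\tilde J$ in the inner product of $\|\cdot\|_0$ is

$$\nabla\tilde J(p)=\frac1{t'}R\sum_{i\in W}L_T'(p(x_i),y_i)\phi_i+\kappa Rp+\gamma p.$$

By (4), the first term has norm at most $\Lambda_1(W)/t'$. Covering $W$ by unit windows bounds the mean of this quantity independently of $t'$. Hence, with probability at least $1-\epsilon/2$, we have $\|\nabla\tilde J(p)\|_0\le C(1+\|p\|_0)$ for all $p$, where $C$ is independent of $T$ and $t'$.

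Set $p^0=0$ and $p^{k+1}=p^k-T^{-1/2}\nabla\tilde J(p^k)$. Every $p^k(x_i)$ is a fixed linear combination of sums in a network whose gates are the $L_T'(p^k(x_i),y_i)$.

Put $D_k=\|p^k-p_\gamma\|_0^2$, so that $D_0\le2/\gamma$. On the two events above, convexity and (11) give

$$D_{k+1}\le D_k-\frac2{\sqrt T}\big(J^\gamma(p^k)-J^\gamma(p_\gamma)\big)+\frac CT(1+D_k).$$

Thus $D_k$ is bounded for $k\le T$, independently of $T$. Summing over $k$, the average $\tilde p$ of the first $T$ iterates satisfies $J^\gamma(\tilde p)-J^\gamma(p_\gamma)\le C'/\sqrt T$. The lemma follows from the strong convexity of $J^\gamma$ in $\|\cdot\|_0$. □

### 5.2 Removing the stabilization

Two predictors with almost the same training objective need not have almost the same risk when $\lambda m$ is bounded. We compare $\hat p$ with $p_\gamma$ by a leave-one-out argument. This is where we use (2) and the condition on affine pieces.

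**Lemma 5.2** *Let $\gamma_1=1/2$ and $\gamma_{j+1}=\gamma_j^8$. For every $\epsilon>0$ there is $N$ such that for large $n$, with probability at least $1-\epsilon$,*

$$\Big|Q(\hat p)-\frac1N\sum_{j=1}^NQ(p_{\gamma_j})\Big|\le\epsilon.$$

*Proof.* The pilot is independent of $\hat p$, so (2) gives $E\|\hat p\|_0^2\le2/\delta+B/4$. Write $p_0=\hat p$. For $0\le\gamma'<\gamma$, monotonicity of the subdifferential of $J_m$ gives $\langle p_\gamma,p_{\gamma'}-p_\gamma\rangle_0\ge0$. Therefore

$$\|p_{\gamma'}-p_\gamma\|_0^2\le\|p_{\gamma'}\|_0^2-\|p_\gamma\|_0^2. \tag{12}$$

Also $J_m(p_\gamma)\le J_m(\hat p)+\gamma\|\hat p\|_0^2/2$. If $t=\infty$, the lemma now follows from (9) and (10).

Assume $t<\infty$. Let $\Lambda$ be the supremum over $\|f\|_0\le1$ of

$$E_x|f(x)|+\Big(\frac1m\sum_{i\le m}|f(x_i)|^{3/2}\Big)^{2/3}.$$

Its moments are bounded by Lemma 4.1. For the first term, take a conditional expectation over a unit window. For the second, note that it is at most $\sqrt n$, and that the sample lies in $[0,t+1)$ except with exponentially small probability.

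We work on the event $\Omega$ that $\Lambda$ and $\|\hat p\|_0$ are below a constant, chosen so that $\Pr(\Omega)\ge1-\epsilon/2$. Constants below do not depend on $j$. Fix $\gamma=\gamma_j$, and put

$$\gamma'=\gamma^8,\qquad\Delta=\hat p-p_{\gamma'},\qquad\rho=\sqrt\gamma+\|p_\gamma-p_{\gamma'}\|_0.$$

On $\Omega$ we have $\|\Delta\|_0\le C$, $\lambda\|\Delta\|^2\le C\gamma^8$ and $\|p_\gamma+\Delta-\hat p\|_0\le\rho$.

*The training loss is almost affine along $\Delta$.* Write $u_i=p_\gamma(x_i)$, $\Delta_i=\Delta(x_i)$ and $L_i=L(\cdot,y_i)$. Let $a_i\in\partial L_i(u_i)$ satisfy the optimality condition for $p_\gamma$. Then

$$\Big|\frac1m\sum_ia_i\Delta_i\Big|=\big|\lambda\langle p_\gamma,\Delta\rangle+\gamma\langle p_\gamma,\Delta\rangle_0\big|\le C\gamma.$$

Together with (10), this gives

$$\frac1m\sum_i\big[L_i(u_i+\Delta_i)-L_i(u_i)-a_i\Delta_i\big]\le C\rho. \tag{13}$$

*The same holds at the leave-one-out predictions.* Let $p^{[i]}$ minimize $J^\gamma$ with the $i$-th loss term deleted, and put $v_i=p^{[i]}(x_i)$. Monotonicity of the remaining subgradients gives

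$$a_i(v_i-u_i)\ge\lambda m\|p^{[i]}-p_\gamma\|^2\ge\delta(v_i-u_i)^2.$$

This is a signed form of Lemma 3.1 of Zhang (2003). It shows that $v_i=u_i+s_ia_i$ for some $s_i\in[0,1/\delta]$.

For all $M,\eta>0$ there is $C_{M,\eta}$ such that

$$|L(v+z,y)-L(v,y)-az|\le\eta+C_{M,\eta}\big[L(u+z,y)-L(u,y)-az\big] \tag{14}$$

whenever $|u|,|z|\le M$, $a\in\partial L(u,y)$ and $v=u+sa$ with $s\in[0,1/\delta]$. These parameters range over a compact set, and the bracket is continuous and non-negative. It thus suffices to check that the left side vanishes when the bracket does.

If the bracket vanishes and $z\ne0$, then $L(\cdot,y)$ is affine with slope $a$ between $u$ and $u+z$. If $a=0$, then $v=u$. If $a\ne0$, regularity and non-negativity imply that this affine piece extends indefinitely in the direction of $a$, so it contains $v$ and $v+z$. This proves (14).

The indices with $|u_i|>M$ or $|\Delta_i|>M$ contribute at most $CM^{-1/2}$ to the average of $|\Delta_i|$, by the bound on $\Lambda$. Hence (13) and (14) show that for every $\eta>0$, on $\Omega$,

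$$\Big|\frac1m\sum_i\big[L_i(v_i+\Delta_i)-L_i(v_i)\big]\Big|\le\eta+C_\eta\rho. \tag{15}$$

*Passing to the risk.* Split the sample into $k=\gamma^{-6}$ nearly equal blocks. Let $p^{[b]}$ minimize $J^\gamma$ with the terms in block $b$ deleted. The deleted terms are $\Lambda(2/k)^{1/3}$-Lipschitz in $\|\cdot\|_0$. Strong convexity thus gives, for $i\in b$,

$$\|p^{[b]}-p_\gamma\|_0+\|p^{[b]}-p^{[i]}\|_0\le C\Lambda\gamma. \tag{16}$$

Both $p^{[b]}$ and $p^{[i]}$ are independent of the $i$-th observation. Therefore $E|p^{[b]}(x_i)-v_i|\le C\gamma E\Lambda^2$, and we may replace $v_i$ by $p^{[b]}(x_i)$ in (15) at expected error $C\gamma$.

Condition on the pilot and the training observations outside $b$. Apply (9) within block $b$ to

$$h(a,x,y)=L(p^{[b]}(x)+a,y)-L(p^{[b]}(x),y),$$

on the ball of radius $C\gamma^4/\sqrt\lambda$. This ball contains $\Delta$ on $\Omega$. For large $n$, the block average thus differs from $Q(p^{[b]}+\Delta)-Q(p^{[b]})$ by at most $C\gamma$ in expectation on $\Omega$. By (16), the latter is within $C\rho$ of $Q(\hat p)-Q(p_\gamma)$. Consequently

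$$E\big[|Q(\hat p)-Q(p_{\gamma_j})|\,1_\Omega\big]\le\eta+C_\eta E\big[(\sqrt{\gamma_j}+\|p_{\gamma_j}-p_{\gamma_{j+1}}\|_0)\,1_\Omega\big].$$

By (12), the squares of the last norms sum over $j$ to at most $\|\hat p\|_0^2$. The average of the right side over $j\le N$ is therefore at most $\eta+C'_\eta/\sqrt N$. Choose $\eta$ small and then $N$ large, and apply Markov's inequality. □

*Proof of Theorem 2.1.* Suppose $\kappa<\infty$. By Lemma 4.1, $Q$ is $O_P(1)$-Lipschitz in $\|\cdot\|_0$. Lemmas 5.1 and 5.2 thus show that $Q(\hat p)$ is arbitrarily close in probability to $N^{-1}\sum_jQ(\tilde p_j)$, for finitely many network predictors $\tilde p_j$.

Let $A$ be a unit window disjoint from their supports. By Lemma 4.2, truncation and smoothing give a gate $g$ that approximates $N^{-1}\sum_jL(\tilde p_j(x_i),y_i)$ in $\|\cdot\|_{1,A}$. The points in $A$ are independent of the $\tilde p_j$. Hence $Z=n^{-1}\sum_Ag_i$ is arbitrarily close to $Q(\hat p)$ in probability for large $n$.

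Apply Theorem 4.2 to $Z$. Including the pilot, $\hat Z$ uses a Poisson number of samples with mean at most $n/2$, independent of the training sample of $\hat p$. It can therefore be computed from $n$ samples, except with exponentially small probability.

In both cases, $\kappa<\infty$ and $\kappa=\infty$, we now have a forecast that is arbitrarily accurate in probability. Finally, (2) gives $E\,Q(\hat p)^2\le2+2B$. Clipping the forecast to $[0,M]$ for a large constant $M$ converts accuracy in probability into accuracy in expectation. □

## 6 Summary

We have shown that the learning curve of a kernel machine with a standard Lipschitz loss can be forecast beyond every fixed multiple of the available sample size. Apart from boundedness of the kernel and labels, the only condition is a second moment bound on the outputs of the target machine. Thus the performance of these machines can be determined from a vanishing fraction of the data that they need for learning. The underlying reduction, Theorem 4.2, needs no moment condition and applies to every fixed kernel network.

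The result is qualitative. The forecast can be computed in $O(n^3)$ operations, but its constants grow extremely fast as $\delta$ and $\epsilon$ decrease, and we do not claim that it is practical. It concerns the risk under the training loss, not the classification error. We have not determined the best growth of $t_n$ in Corollary 2.1, or the weakest moment condition that can replace (2).

## A Proof of Lemma 4.1

We use the perceptron covering argument of Zhang (2002). Condition on the unmarked points in the pilot and in $A$, and let $N$ be their number. Each is a pilot point independently, with probability $\pi=1/(1+4|A|)$. If $\|p\|_0\le1$, then $\|p\|^2\le n$ and $\sum_{\rm pilot}p(x_i)^2\le n$.

Fix a dyadic $u\in[1,\sqrt n]$, and put $k=\lfloor n/u^2\rfloor$. Start with $p'=0$. While some point has $|p(x_i)-p'(x_i)|>u$, add $\pm u\phi_i$ to $p'$, with the sign of the error. Each step decreases $\|p-p'\|^2$ by at least $u^2$, so there are at most $k$ steps. The number of possible outcomes is at most $\binom{2N+k}k\le e^h$, where

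$$h=k\ln\big(e(1+4u^2N/n)\big).$$

The set $\{i:|p'(x_i)|>2u\}$ contains $\{i:|p(x_i)|>3u\}$, and contains at most $k$ pilot points. By Chernoff's bound, a fixed set of $b\ge2k/\pi$ points contains at most $k$ pilot points with probability at most $e^{-\pi b/8}$.

Let $N_u=\sup_{\|p\|_0\le1}\#\{i:|p(x_i)|>3u\}$. A union bound gives

$$\Pr\big(N_u>(8/\pi)(k+h+z)\big)\le e^{-z}\qquad(z\ge0).$$

Thus the conditional $L_j$ norm of $N_u$ is at most $C_jh$. Since $|p(x)|\le\sqrt n$,

$$\Lambda_r(A)^r\le\frac{3^rN}n+\sum_u\frac{(6u)^rN_u}n.$$

For $r<2$, the dyadic sum $\sum_uu^{r-2}\ln(e(1+4u^2N/n))$ is at most $C(1+N/n)$. All moments of $N/n$ are bounded, so the lemma follows. □

## B Proof of Lemma 4.4

Let $W$ be the union of $A$ and the support of $g$, and let $N$ be its number of points. For a node $u$, let $u^{(j)}$ be obtained by omitting point $j$ from all sums. Define the $N\times N$ matrix $(Du)_{ij}=u_i-u_i^{(j)}$. We bound its operator norm.

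Each matrix $G_{s,I}$ on these points has norm at most $\Lambda_2(W)^2$. For a sum $u=G_{s,I}h$,

$$Du=G_{s,I}\big(Dh+\operatorname{diag}(h_j^{(j)})\big),$$

so $\|Du\|\le\Lambda_2(W)^2(\|Dh\|+C)$.

For a gate, Taylor's formula gives

$$(Du)_{ij}=\sum_l(\partial_l\psi)_i(Du^l)_{ij}+O\Big(\sum_l(Du^l)_{ij}^2\Big).$$

The matrix with entries $(Du^l)_{ij}^2$ has all row and column sums at most $\|Du^l\|^2$. By Schur's test,

$$\|Du\|\le C\sum_l\big(\|Du^l\|+\|Du^l\|^2\big).$$

By induction, $\|Dg\|$ is bounded by a fixed polynomial in $\Lambda_2(W)^2$.

The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18) bounds the variance by the expected sum of the squared changes caused by deleting one point. Applied conditionally on the pilot, it gives

$$E\operatorname{Var}(Z\mid\text{pilot})\le\frac C{n^2}\,E\big[N(\|Dg\|^2+1)\big].$$

Finally, $\Lambda_2(W)^2\le n^{1-r/2}\Lambda_r(W)^r$. Taking $r$ close enough to 2 and using Lemma 4.1 bounds the right side by $Cn^{-1/2}$. □
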